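\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Dm}{\mathsf D}
\newcommand{\bPi}{\bar\Pi}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\sc The Cost of Dependence in Quantum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from $d$-dimensional quantum registers is studied when their joint state is arbitrary and the prediction is tested on a held-out register. Fawzi, Kueng, Markham and Oufkir showed that an algorithm designed for $k$ iid copies can be transferred to this setting with $\widetilde O(k^2\log d)$ registers if its measurements are single-copy and non-adaptive, and with $O(k^3d^2\log d)$ registers otherwise. They asked whether general algorithms can be transferred efficiently, or whether there is an information-theoretic limit. This question is settled here. Adaptive single-copy algorithms can be transferred with $O(k^2\log d)$ registers, algorithms with a $q$-dimensional quantum memory with $O(k^3q\log d)$ registers, and arbitrary algorithms with $\widetilde O(kd)$ registers. Lower bounds of order $\log d$, $q$ and $d$ hold in the three cases, already for constant $k$. The bound for arbitrary algorithms rests on a collective measurement whose outcomes on two blocks of any permutation-invariant state differ, up to a mild change of measure, by Gaussian noise.
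\end{abstract}

\section{\sc Introduction}
Tomography, certification and spectrum estimation are instances of a single problem: a learner measures some quantum registers and predicts a property of their state. Most algorithms for this problem are analysed under the assumption that the input is $\sigma^{\otimes k}$, that is, $k$ independent and identically distributed (iid) copies of an unknown $d$-dimensional state $\sigma$; see e.g.\ \cite{HHJWY17,OW16,HKP20}. A device that drifts, has memory, or is run by an untrusted party does not satisfy this assumption.

Fawzi, Kueng, Markham and Oufkir \cite{FKMO24} proposed a model that dispenses with it. The source prepares $N$ registers in an arbitrary joint state, and the registers are shuffled. The learner may measure all but one of them. Its prediction must be correct for the state of the last register, conditioned on what the learner reports. They proved that a $k$-copy iid algorithm can be transferred to this model with $N=\widetilde O(k^2\log d)$, provided that it measures one copy at a time and fixes its measurements in advance. For all other algorithms their bound is $N=O(k^3d^2\log d)$, which is exponential in the number of qubits per register. The restriction matters, since both adaptivity \cite{CHLLS23} and quantum memory \cite{CCHL21} reduce the number of copies needed in the iid model. They left open whether general algorithms admit an efficient transfer or face an information-theoretic limit \cite[Section 3.2]{FKMO24}.

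In this paper we answer this question, and show that the cost of the transfer is governed by the quantum memory of the algorithm. Fix the accuracy and the confidence.
\begin{itemize}
\item Adaptive single-copy algorithms can be transferred with $N=O(k^2\log d)$, and algorithms with a quantum memory of dimension $q$ with $N=O(k^3q\log d)$ (Theorem~\ref{thm:mem}).
\item Every algorithm can be transferred with $N=\widetilde O(kd)$ (Theorem~\ref{thm:gen}).
\item In these three classes there are tasks with constant $k$ on which every learner needs $N=\Omega(\log d)$, $N=\Omega(\min\{q,d\})$ and $N=\Omega(d)$ respectively (Proposition~\ref{prop:lower}).
\end{itemize}
The dependence on the dimension is thus determined exactly for single-copy algorithms, and up to logarithmic factors in the other two cases.

The usual way of removing an iid assumption is a de Finetti theorem, which approximates a few registers of a symmetric state by a mixture of iid states. Such theorems are known in trace norm \cite{CKMR07,JWX26} and, with logarithmic dependence on $d$, for local measurements with classical communication \cite{BH13,LS15,LOCC26}. They do not resolve the present question, because a prediction that is correct for the drawn component of a mixture can be wrong for the conditional state. In fact, our lower bounds use exact mixtures of iid states. For the specific case of classical shadows, further guarantees for non-iid sources are given in \cite{Z26}.

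Both of our learners stop at a random round and use the fact that conditioning can remove at most $\log d$ nats of entropy from a register. This argument is taken from \cite{RT12,BH13,FKMO24}. For Theorem~\ref{thm:mem} we condition on trial runs of the algorithm itself. For Theorem~\ref{thm:gen} we condition on a pretty good measurement of the kind studied in \cite{HHJWY17}, whose connection with random purifications is due to \cite{TWZ25,PSTW25}. The difficulty is that $N$ may be far smaller than the $d^2$ registers needed to learn the state. We compare the measured block with a ghost block, as in classical symmetrization \cite{VC71}, and show that the difference of the two outcomes is dominated by a conditionally Gaussian matrix, however entangled the source is.

\section{\sc Preliminaries and Problem Formulation}\label{sec:pre}
A register is a quantum system of dimension $d\ge2$. The operator, Hilbert--Schmidt and trace norms are $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_1$, and $\langle X,Y\rangle=\tr X^\dagger Y$. We write $X_j$ for the matrix $X$ placed on register $j$, $\tr_j$ for the partial trace over that register, and $F_{ij}$ for the swap of two registers. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between lines. Sums over continuous outcomes are read as integrals.

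A \emph{task} is a set of predictions $p$ together with a measurable loss $\ell$ such that
\[
|\ell(p,\sigma)-\ell(p,\sigma')|\le\norm{\sigma-\sigma'}_1
\]
for all states $\sigma,\sigma'$ of one register. This is the robustness assumption of \cite{FKMO24}, with the success sets written as sublevel sets of a loss. A \emph{$(k,\varepsilon,\delta)$-algorithm} is a measurement on $k$ registers whose outcome $p$ satisfies $\Pr(\ell(p,\sigma)>\varepsilon)\le\delta$ on the input $\sigma^{\otimes k}$, for every $\sigma$.

An algorithm has \emph{memory $q$} if it reads the registers one at a time and keeps only a classical history, of any length, and a quantum system $Q$ of dimension $q$. At step $j$ it applies an instrument, chosen according to the history $H_{j-1}$, to $Q$ and the $j$th register. This yields the next history $H_j$ and a new state of $Q$. The prediction is a function of $H_k$. The algorithms with memory $1$ are the adaptive single-copy algorithms.

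Now let $\rho$ be a permutation-invariant state of $N$ registers, which is what an arbitrary state becomes after shuffling. If a record $w$ is obtained by measuring some of the registers, the conditional state of the others is again permutation invariant. We denote its one-register marginal by $\sigma_w$. An \emph{$(N,\varepsilon,\delta)$-learner} is a measurement on the first $N-1$ registers, whose outcome is a prediction $p$ together with classical calibration data $c$, such that
\begin{equation}\label{eq:goal}
\Pr\big(\ell(p,\sigma_{c,p})>\varepsilon\big)\le\delta\qquad\text{for every permutation-invariant }\rho.
\end{equation}
This is the criterion of \cite[Equation (1)]{FKMO24}.

We use the von Neumann entropy $S$, the relative entropy $D$, the mutual information $I(A;B)=D(\omega^{AB}\|\omega^A\otimes\omega^B)$, the data-processing inequality, and the standard bounds \cite{W18,CL14}
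\begin{equation}\label{eq:pinsker}
D(\alpha\|\beta)\ge\tfrac12\norm{\alpha-\beta}_1^2,\qquad D(\alpha\|\beta)\ge\big\|\sqrt\alpha-\sqrt\beta\big\|_2^2 .
\end{equation}
Let $w_0,w_1,\dots,w_T$ be records, each extending the previous one. Since $\sigma_{w_{i-1}}=\E(\sigma_{w_i}|w_{i-1})$, we have $\E D(\sigma_{w_i}\|\sigma_{w_{i-1}})=\E S(\sigma_{w_{i-1}})-\E S(\sigma_{w_i})$, and these terms sum to at most $\log d$. Hence, if $t$ is independent and uniform on $\{1,\dots,T\}$, then for all $x>0$
\begin{equation}\label{eq:entropy}
\E D(\sigma_{w_t}\|\sigma_{w_{t-1}})\le\frac{\log d}{T},\qquad
\Pr\big(\|\sigma_{w_t}-\sigma_{w_{t-1}}\|_1>x\big)\le\frac{2\log d}{Tx^2}.
\end{equation}
By convexity, both bounds also hold when $w_t$ is replaced by a record lying between $w_{t-1}$ and $w_t$.

Finally, let $\G$ be the law of a $d\times d$ matrix with independent standard complex Gaussian entries, each of second moment $1$. We need two moment bounds. If $G\sim\G$, the $\xi_i$ are independent real standard Gaussians, and the $K_i$ are fixed Hermitian $m\times m$ matrices, then for all $L\ge1$
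\begin{equation}\label{eq:gauss}
\big(\E\norm G^L\big)^{1/L}\le C\sqrt{d+L},\qquad
\Big(\E\Big\|\sum_i\xi_iK_i\Big\|^L\Big)^{1/L}\le C\sqrt{\log m+L}\;\Big\|\sum_iK_i^2\Big\|^{1/2}.
\end{equation}
These follow by integrating the tail bounds in \cite[Theorem 4.4.5]{V18} and \cite[Theorem 4.1]{T12}.

\section{\sc Main Results}
We first establish the limits of any transfer. The following bounds apply to all learners, whether or not they make use of the iid algorithm.

\begin{proposition}\label{prop:lower}
In each of the following cases there is a task that has a $(k,\frac1{100},\frac1{100})$-algorithm of the stated kind, and for which every $(N,\frac1{20},\frac13)$-learner obeys the stated bound.
\begin{itemize}
\item[(a)] For each integer $1\le r\le d/2$: an unrestricted algorithm with $k=O(r^2)$, and $N>rd/4$.
\item[(b)] For each integer $2\le q\le d$: an algorithm with memory $q$ and $k=O(1)$, and $N>q$.
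\item[(c)] For all integers $g\ge1$, $s\ge12$ with $g4^s\le d$: an algorithm that measures each register in a fixed basis, with $k=O(g)$, and $N>gs/64$.
\end{itemize}
\end{proposition}

\begin{proof}
Each task has the loss $\ell(p,\sigma)=\frac12|p-f(\sigma)|$, where $f$ is $2$-Lipschitz in trace norm. Put $m=N-1$, and suppose that $N$ violates the stated bound. We shall give a prior on $\sigma$ under which $f(\sigma)=1$ almost surely, and under which the outcome $y$ of any measurement of $\sigma^{\otimes m}$ satisfies
\begin{equation}\label{eq:post}
\Pr\big(f(\E(\sigma|y))\le\tfrac34\big)\ge\tfrac34 .
\end{equation}
This suffices. On each input $\sigma^{\otimes N}$ drawn from the prior, the learner must output $p\ge0.9$ with probability at least $\frac23$. By linearity it does the same on $\rho=\E\,\sigma^{\otimes N}$. On this input $\sigma_{c,p}=\E(\sigma|c,p)$, so by \eqref{eq:post} the loss exceeds $\frac1{20}$ with probability at least $\frac23-\frac14>\frac13$.

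For (a) and (b) we recall a standard computation; see e.g.\ \cite{C11}. Let $\psi$ be a uniformly random pure state in dimension $d'$, and let $P_m$ be the projector on the symmetric subspace of $m$ copies. Then $\E\,\psi^{\otimes(m+1)}$ is proportional to $P_m(I+\sum_{j\le m}F_{j,m+1})P_m$. Tracing the first $m$ copies against a measurement effect and normalizing gives
\begin{equation}\label{eq:haar}
\E(\psi|y)=\frac{I+m\tau_y}{d'+m}\qquad\text{for some state }\tau_y .
\end{equation}

(a) Let $f(\sigma)$ be the sum of the $r$ largest eigenvalues of $\sigma$. From $k$ copies, these eigenvalues can be estimated with expected $\ell_1$ error $O(r/\sqrt k)$, independently of $d$ \cite{OW16}. So $k=O(r^2)$ suffices. Take $\sigma$ to be the marginal of a uniformly random pure state $\psi$ on $\mathbb C^d\otimes\mathbb C^r$. It has rank at most $r$, so $f(\sigma)=1$. A measurement of $\sigma^{\otimes m}$ is also a measurement of $\psi^{\otimes m}$. Therefore \eqref{eq:haar} gives
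\[
f(\E(\sigma|y))\le\frac{r^2+m}{rd+m}\le\frac rd+\frac m{rd}\le\frac34 .
\]

(b) Fix a projector $P$ of rank $q$ and let $f(\sigma)=\tr\big((P\sigma P)^2\big)$. An algorithm with memory $q$ can measure $\{P,I-P\}$ on one register, store it if the outcome is $P$, make the same measurement on the next register, and then measure the swap of the two. It records the result $\pm1$, or $0$ if either outcome was $I-P$. The mean is $f(\sigma)$, so a constant number of repetitions suffices. Take $\sigma$ to be a uniformly random pure state in the range of $P$. By \eqref{eq:haar} and $m\le q-1$, we have $f(\E(\sigma|y))\le(1+m)/(q+m)\le\frac23$.

(c) Label the basis vectors by pairs $(i,x)\in\{1,\dots,g\}\times\mathbb F_2^{2s}$, using each pair at least once. Let $[\cdot,\cdot]$ be the standard symplectic form on $\mathbb F_2^{2s}$. When $\sigma$ is measured in this basis, let $\pi_i$ be the probability of $i$, and let $\mu_i$ be the law of $x$ given $i$. Define
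\[
f(\sigma)=\sum_i\pi_i\Pr_{x,x'\sim\mu_i}\big([x,x']=0\big),
\]
with $x,x'$ independent. The partial derivatives of $f$ with respect to the probabilities $\pi_i\mu_i(x)$ lie in $[-1,2]$, so $f$ is $2$-Lipschitz. To estimate it, draw $(i,x)$, take the first of the next $Cg$ samples that has the same $i$, and test orthogonality. There is no such sample with probability $\sum_i\pi_i(1-\pi_i)^{Cg}\le1/C$. Thus $k=O(g)$ suffices.

For the prior, keep one basis vector for each label and let $\sigma$ be diagonal. Set $\pi_i=1/g$, and let $\mu_i$ be uniform on $V_i$, where the $V_i$ are independent uniformly random $s$-dimensional subspaces on which the form vanishes. Then $f(\sigma)=1$. The matrix with entries $(-1)^{[x,x']}$ has norm $2^s$, so
\begin{equation}\label{eq:hadamard}
f(\E(\sigma|y))\le\frac12+\frac1{2g}\sum_i2^s\norm{\E(\mu_i|y)}_2^2 .
\end{equation}
The outcome $y$ is a randomized function of $m$ classical samples. By convexity, the expectation of the right side is largest when $y$ consists of the samples themselves. Suppose that $m_i$ of them have label $i$ and span a subspace $U$, and put $a=|U|2^{-s}\le2^{m_i-s}$. By Witt's theorem, $\E(\mu_i|y)$ is constant on $U^\perp\setminus U$. It equals $2^{-s}$ on $U$ and vanishes outside $U^\perp$, so this constant is $2^{-s}a/(1+a)$. Hence $2^s\norm{\E(\mu_i|y)}_2^2\le\min\{1,2a\}$, whose expectation is at most
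\[
\Pr(m_i>s/2)+2^{1-s/2}\le\frac{2m}{gs}+\frac1{32}\le\frac1{16}.
\]
Markov's inequality and \eqref{eq:hadamard} now give \eqref{eq:post}.
\end{proof}

Taking $q=d$ in (b) shows that purity, which a constant number of swap tests estimates in the iid model, requires more than $d$ registers under \eqref{eq:goal}. So no general transfer has overhead polylogarithmic in $d$. We next show that such a transfer does exist when the quantum memory is small.

The learner, given in Algorithm~\ref{alg:mem}, rehearses the iid algorithm a random number of times and reports everything it has seen. Each round includes an interrupted run, at the end of which the memory is read with the \emph{uniform measurement} $\{q|v\rangle\langle v|\,dv\}$. Here $dv$ is the uniform law on unit vectors. The learner needs no more quantum memory than the algorithm it is given.

\begin{algorithm}[ht]
\caption{Transfer by rehearsal}\label{alg:mem}
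\begin{algorithmic}
\Require a $k$-copy algorithm $\A$ with memory $q$; number of rounds $T$
\State Draw $t$ uniformly from $\{1,\dots,T\}$ and let $w_0$ be empty
\For{$i=1,\dots,t$}
\State Draw $J$ uniformly from $\{0,\dots,k-1\}$
\State Run the first $J$ steps of $\A$ on fresh registers, then apply the uniform measurement to $Q$
\State Run $\A$ from the start on $k$ fresh registers to obtain a prediction $p_i$
\State Append $J$ and all the outcomes of this round to $w_{i-1}$ to form $w_i$
\EndFor
\State \Return $c=(t,w_t)$ and $p=p_t$
\end{algorithmic}
\end{algorithm}

The analysis needs a bound on how much correlation the uniform measurement can miss. This measurement can shrink trace distances by a factor of order $q$, so an argument through Pinsker's inequality would cost $q^2$ rounds. The next proposition reduces this to $q$. Its variance calculation is an operator-valued form of the one used for classical shadows \cite{HKP20}.

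\begin{proposition}\label{prop:unhide}
Let $\omega$ be a state of systems $H,Q,A$, where $H$ is classical and $Q$ has dimension $q$. If $v$ is the outcome of the uniform measurement on $Q$, then
\[
\norm{\omega^{HQA}-\omega^{HQ}\otimes\omega^A}_1\le10\sqrt{q\,I(H,v;A)} .
\]
\end{proposition}

\begin{proof}
Denote the left side by $e$ and the mutual information by $\iota$. There is an operator $K=\sum_h|h\rangle\langle h|\otimes K_h$, with each $K_h$ Hermitian of norm at most $1$, such that $e=\tr K(\omega^{HQA}-\omega^{HQ}\otimes\omega^A)$. Write $K_h=I\otimes\bar K_h+B_h$ with $\bar K_h=\tr_QK_h/q$, so that $\tr_QB_h=0$ and $\norm{B_h}\le2$. Define operators on $A$ by
\[
\widehat K_{h,v}=\bar K_h+(q+1)\langle v|B_h|v\rangle .
\]
Their norms are at most $5q$. The identity $\int|v\rangle\langle v|^{\otimes2}dv=(I+F)/(q(q+1))$ gives $\int q|v\rangle\langle v|\otimes\widehat K_{h,v}\,dv=K_h$. Hence $e=\tr\widehat K(\alpha-\beta)$, where $\alpha$ is the state of $(H,v,A)$ and $\beta=\alpha^{Hv}\otimes\omega^A$.

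Let $\mu$ be the state of $Q$ given $H=h$. The third moment of $|v\rangle\langle v|$ is the sum of the six permutations divided by $q(q+1)(q+2)$. Three of the resulting terms vanish because $\tr_QB_h=0$, which leaves
\[
\int q\langle v|\mu|v\rangle\,\langle v|B_h|v\rangle^2\,dv
=\frac{\tr_Q(B_h^2)+\tr_Q(B_h\mu B_h)+\tr_Q(\mu B_h^2)}{(q+1)(q+2)} .
\]
The numerator has norm at most $8q+4$. It follows that $(\tr\beta\widehat K^2)^{1/2}\le1+\sqrt{8q}\le4\sqrt q$.

With $\Delta=\sqrt\alpha-\sqrt\beta$ we have $\alpha-\beta=\Delta\sqrt\beta+\sqrt\beta\Delta+\Delta^2$. By Cauchy--Schwarz and \eqref{eq:pinsker},
\[
e\le8\sqrt q\norm\Delta_2+5q\norm\Delta_2^2\le8\sqrt{q\iota}+5q\iota .
\]
This proves the claim when $\sqrt{q\iota}\le\frac15$. Otherwise it follows from $e\le2$.
\end{proof}

\begin{theorem}\label{thm:mem}
Suppose that a task has a $(k,\varepsilon,\delta)$-algorithm with memory $q$, and let $\eta,\gamma\in(0,1)$. Put $\kappa=k$ if $q=1$ and $\kappa=k^2q$ otherwise. Then Algorithm~\ref{alg:mem} with
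\[
T=\Big\lceil\Big(\frac{100\kappa}{\gamma^2}+\frac4{\gamma\eta^2}\Big)\log d\Big\rceil
\]
is a $(2kT+1,\,\varepsilon+\eta,\,\delta+\gamma)$-learner for the task.
\end{theorem}

\begin{proof}
Each round uses fewer than $2k$ registers. Condition on $t$ and on $w=w_{t-1}$. Write $\sigma=\sigma_w$ and $\iota=\E(D(\sigma_{w_t}\|\sigma)\,|\,t,w)$. Thus $\iota$ is the mutual information between the data of round $t$ and any one unmeasured register.

Let $\omega_j$ be the joint state of the history $H_j$, the memory $Q$ and the next register $A$ after $j$ steps of $\A$ on fresh registers. Its marginal on $A$ is $\sigma$. Let $\bar\omega_j$ be the state of the history and the memory after $j$ steps on the ghost input $\sigma^{\otimes k}$. Then $\omega_0^{HQ}=\bar\omega_0$. Moreover, step $j+1$ is a single channel that maps $\omega_j$ to $\omega_{j+1}^{HQ}$ and maps $\bar\omega_j\otimes\sigma$ to $\bar\omega_{j+1}$.

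Suppose first that $q=1$. By data processing,
\[
D(\omega^H_{j+1}\|\bar\omega_{j+1})\le D(\omega_j\|\bar\omega_j\otimes\sigma)=I(H_j;A)+D(\omega_j^H\|\bar\omega_j).
\]
The history $H_j$ of the full run is part of the data of the round. By permutation invariance, $A$ may be replaced by the held-out register, so $I(H_j;A)\le\iota$. Summing over $j$ and using \eqref{eq:pinsker}, the laws of the real and the ghost predictions are within total variation distance $\sqrt{k\iota/2}$.

For general $q$, let $\iota_j=I(H_j,v;A)$ refer to a run interrupted after $j$ steps. Since $J$ is independent of the source, $\frac1k\sum_{j<k}\iota_j=I(J,H_J,v;A)\le\iota$. Contraction of the trace norm and Proposition~\ref{prop:unhide} give
\[
\|\omega_{j+1}^{HQ}-\bar\omega_{j+1}\|_1\le\norm{\omega_j-\bar\omega_j\otimes\sigma}_1\le10\sqrt{q\iota_j}+\|\omega_j^{HQ}-\bar\omega_j\|_1 .
\]
So the total variation distance is at most $5\sum_{j<k}\sqrt{q\iota_j}\le5k\sqrt{q\iota}$.

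In both cases the distance is at most $5\sqrt{\kappa\iota}$, and the ghost prediction has loss above $\varepsilon$ at $\sigma$ with probability at most $\delta$. We average over $t$ and $w$, and use \eqref{eq:entropy} and the Lipschitz property of $\ell$, to obtain
\[
\Pr\big(\ell(p_t,\sigma_{w_t})>\varepsilon+\eta\big)\le\delta+5\sqrt{\frac{\kappa\log d}T}+\frac{2\log d}{T\eta^2}\le\delta+\gamma .
\]
Since $\sigma_{c,p}=\sigma_{w_t}$, this is \eqref{eq:goal}.
\end{proof}

An unrestricted algorithm may need memory $d^{k-1}$, so a different calibration is required. Call the law of $W=YY^\dagger$, with $Y\sim\G$, the Wishart law. By Wick's formula,
\begin{equation}\label{eq:omega}
\Omega_n:=\E_{Y\sim\G}(YY^\dagger)^{\otimes n}=\sum_{\pi}d^{\,\mathrm{cycles}(\pi)}\,\pi,
\qquad\Omega_{n+1}=\Omega_n\Big(dI+\sum_{j\le n}F_{j,n+1}\Big),
\end{equation}
where $\pi$ ranges over the permutations of $n$ registers. The operator $\Omega_n$ is positive definite and commutes with every $W^{\otimes n}$. Hence the effects $\Omega_n^{-1}W^{\otimes n}$, integrated against the Wishart law, form a measurement on $n$ registers with outcome $W$. We call it the \emph{Wishart measurement}.

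Part (i) below says that this measurement gives an unbiased estimator, as is known for iid inputs \cite{PSTW25}. Part (ii) takes the place of independence in our argument.

\begin{proposition}\label{prop:wishart}
Let the registers be in a permutation-invariant state.
\begin{itemize}
\item[(i)] Let $W$ be the outcome of the Wishart measurement on a block of $n$ registers. Let $R$ be a set of other registers, with conditional state $\rho^R_W$. Then $\E[\rho_W^R\otimes(W-dI)/n]$ is the joint state of $R$ and one further register. Also $(\E(\tr W)^2)^{1/2}\le n+d^2+1$.
\item[(ii)] Let $W,W'$ be the outcomes on two disjoint blocks of $n$ registers. There are independent random matrices $Z$ and $G$, with $G\sim\G$, such that for every measurable $f\ge0$
\[
\E f(W,W')\le2\sqrt n\;\E f\Big(\tfrac12(Z-G)(Z-G)^\dagger,\ \tfrac12(Z+G)(Z+G)^\dagger\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
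For a matrix $O$, \eqref{eq:omega} gives
\[
\E_{Y\sim\G}\big[\tr(OYY^\dagger)\,\Omega_n^{-1}(YY^\dagger)^{\otimes n}\big]=\Omega_n^{-1}\tr_{n+1}(\Omega_{n+1}O_{n+1})=d\tr(O)\,I+\sum_{j\le n}O_j .
\]
Tensoring with an observable on $R$ and using permutation invariance proves the first claim. Under $\G$, the variable $\tr YY^\dagger$ has the Gamma law of shape $d^2$ and is independent of $Y/\norm Y_2$. The density of the outcome is homogeneous of degree $n$ in $W$. So $\tr W$ has the Gamma law of shape $n+d^2$, which completes (i).

For (ii), let $\Sc_n$ be the algebra of operators on $n$ registers that commute with all permutations. By Schur--Weyl duality it is spanned by the operators $U^{\otimes n}$ with $U$ unitary. By Wick's formula,
\begin{equation}\label{eq:wick}
\E_{Y\sim\G}\,Y^{\otimes n}\langle Y^{\otimes n},X\rangle=n!\,X\qquad(X\in\Sc_n).
\end{equation}
Let $U$ be Haar distributed. We claim that for every matrix $Y$ and every $X\in\Sc_n$,
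\begin{equation}\label{eq:purify}
\frac1{n!}\,\E_U\,(YU)^{\otimes n}\langle(YU)^{\otimes n},X\rangle=\Omega_n^{-1}(YY^\dagger)^{\otimes n}X .
\end{equation}
Indeed, the map $\mathcal K(X)=\E_UU^{\otimes n}\langle U^{\otimes n},X\rangle/n!$ commutes with left and right multiplication by tensor powers of unitaries. So $\mathcal K(X)=\mathcal K(I)X=X\mathcal K(I)$ on $\Sc_n$. The left side of \eqref{eq:purify} is therefore $Y^{\otimes n}\mathcal K((Y^\dagger)^{\otimes n}X)=\mathcal K(I)(YY^\dagger)^{\otimes n}X$. Averaging over $Y\sim\G$ and using \eqref{eq:wick} gives $\mathcal K(I)\Omega_n=I$, as claimed.

Let $X$ be the square root of the state of the two blocks. Then $X\in\Sc_{2n}\subseteq\Sc_n\otimes\Sc_n$, and an effect $E$ has probability $\langle X,EX\rangle$. Let $Y,Y'\sim\G$ be independent, and put $a_m=\langle Y^{\otimes(2n-m)}\otimes Y'^{\otimes m},X\rangle$. Apply \eqref{eq:purify} to each block. Since neither $\G$ nor $YY^\dagger$ is changed by $Y\mapsto YU$, we obtain
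\begin{equation}\label{eq:density}
\E f(W,W')=\E\big[f(YY^\dagger,Y'Y'^\dagger)\,|a_n|^2\big]/(n!)^2 .
\end{equation}
By \eqref{eq:wick}, the function $h(Z)=|\langle Z^{\otimes2n},X\rangle|^2/(2n)!$ is a probability density with respect to $\G$. Expand the tensor power using the symmetry of $X$, and average over a uniform phase $\zeta$ on the unit circle:
\[
\E_\zeta\,h\Big(\frac{Y+\zeta Y'}{\sqrt2}\Big)=\frac{4^{-n}}{(2n)!}\sum_{m=0}^{2n}\binom{2n}m^2|a_m|^2\ge4^{-n}\binom{2n}n\frac{|a_n|^2}{(n!)^2}\ge\frac1{2\sqrt n}\,\frac{|a_n|^2}{(n!)^2}.
\]
Insert this in \eqref{eq:density} and absorb $\zeta$ into $Y'$. This gives $\E f(W,W')\le2\sqrt n\,\E[f(YY^\dagger,Y'Y'^\dagger)h(Z)]$ with $Z=(Y+Y')/\sqrt2$. The matrices $Z$ and $G=(Y'-Y)/\sqrt2$ are independent with law $\G$, and the weight $h(Z)$ alters only the law of $Z$.
\end{proof}

We also need to control the sensitivity of a $k$-register test to its input. Consider the self-adjoint channel $\Nc(X)=(1-\nu)X+\nu\tr(X)I/d$, where $\nu\in(0,1)$. Once this noise is added, the sensitivity grows like $\sqrt k$ instead of $k$.

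\begin{proposition}\label{prop:bessel}
Let $0\le M\le I$ act on $k$ registers, and put $\widetilde M=\Nc^{\otimes k}(M)$. For a traceless Hermitian matrix $X$ define
\begin{equation}\label{eq:D}
\Dm(X)=\sum_{j=1}^k\tr_j(\widetilde MX_j)\otimes I_j .
\end{equation}
Then $\sum_i\Dm(B_i)^2\le(kd/\nu)I$ for every orthonormal basis $(B_i)$ of the traceless Hermitian matrices.
\end{proposition}

\begin{proof}
Give each register $j$ a spare register $j'$ and an independent bit $z_j$ with $\Pr(z_j=1)=\nu$. Let $M(z)$ be $M$ with its $j$th factor acting on $j$ if $z_j=0$ and on $j'$ if $z_j=1$. Let $\mathfrak E$ denote the expectation over $z$ followed by the normalized partial trace over the spares. The operators
\[
S_i=\sqrt{\frac d{k\nu}}\,\sum_jz_j(B_i)_{j'}
\]
act only on the spares. They satisfy $\mathfrak E(S_iS_l)=\delta_{il}I$, because the $B_i$ are traceless and orthonormal. Averaging over $z_l$ and the spare $l'$ applies $\Nc$ to the $l$th factor of $M$. Since also $\Nc(B_i)=(1-\nu)B_i$, we have
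\[
K_i:=\mathfrak E(M(z)S_i)=\mathfrak E(S_iM(z))=\frac1{1-\nu}\sqrt{\frac\nu{kd}}\;\Dm(B_i).
\]
The claim follows from $0\le\mathfrak E\big(M(z)-\sum_iK_i\otimes S_i\big)^2=\mathfrak E(M(z)^2)-\sum_iK_i^2\le I-\sum_iK_i^2$.
\end{proof}

We can now describe the learner for unrestricted algorithms. Given $\eta,\gamma\in(0,1)$, set
\begin{equation}\label{eq:params}
\begin{gathered}
n=\Big\lceil\frac{C_2\,kd}{\gamma^2\eta^{3/2}}\log\frac{kd}{\gamma\eta}\Big\rceil,\qquad T=\Big\lceil\frac{192\log d}{\gamma\eta^2}\Big\rceil,\qquad\nu=\frac\eta8,\qquad\theta=\frac{\gamma\eta}{360},\\
L=4\log(2nd),\qquad b_0=C_1\sqrt{d+L},\qquad\Lambda=b_0^2/\theta^2,
\end{gathered}
\end{equation}
where $C_1$, and then $C_2$, are sufficiently large absolute constants.

The noise of the Wishart measurement is greatest along the large eigenvalues of the state, so the learner first finds that part of the state and replaces it by a known one. Let $W_0$ be the outcome on a first block. Let $\Pi$ project on the eigenvectors of $W_0$ with eigenvalue above $\Lambda$, and let $\bPi=I-\Pi$. Put $\tau=\Pi W_0/\tr(\Pi W_0)$, or $\tau=I/d$ if $\Pi=0$, and define the channel
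\begin{equation}\label{eq:Phi}
\Phi(X)=\bPi X\bPi+\tr(\Pi X)\,\tau .
\end{equation}
The full procedure is Algorithm~\ref{alg:gen}.

\begin{algorithm}[ht]
\caption{Transfer by Wishart calibration}\label{alg:gen}
\begin{algorithmic}
\Require any $k$-copy algorithm $\A$; the parameters in \eqref{eq:params}
\State Apply the Wishart measurement to $n$ registers, set $w_0=W_0$, and form $\Phi$ as in \eqref{eq:Phi}
\State Draw $t$ uniformly from $\{1,\dots,T\}$
\For{$i=1,\dots,t$}
\State Apply the Wishart measurement to $n$ fresh registers to obtain $W_i$
\State Apply $\Nc\circ\Phi$ to each of $k$ fresh registers and run $\A$ on them to obtain $p_i$
\State $w_i\gets(w_{i-1},W_i,p_i)$
\EndFor
\State \Return $c=(t,w_t)$ and $p=p_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gen}
Suppose that a task has a $(k,\varepsilon,\delta)$-algorithm, and let $\eta,\gamma\in(0,1)$. Then Algorithm~\ref{alg:gen} is an $(N,\varepsilon+\eta,\delta+\gamma)$-learner for the task, with
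\[
N=2n+T(n+k)+1=O\Big(\frac{kd\,\log d}{\gamma^3\eta^{7/2}}\,\log\frac{kd}{\gamma\eta}\Big).
\]
\end{theorem}

\begin{proof}
The learner leaves a block of $n$ registers untouched. For the analysis only, apply the Wishart measurement to this ghost block and call the outcome $W'$. By Proposition~\ref{prop:wishart}(i), every record $w$ of the learner satisfies
\begin{equation}\label{eq:ghost}
\sigma_w=\E\big((W'-dI)/n\,\big|\,w\big).
\end{equation}

\emph{The channel $\Phi$ removes the large eigenvalues.}
Let $b$ be the minimum of $\norm{Y'-Y}$ over square matrices with $YY^\dagger=W_0$ and $Y'Y'^\dagger=W'$, and let $Y,Y'$ attain it. In the Gaussian model of Proposition~\ref{prop:wishart}(ii), this minimum is at most $\sqrt2\norm G$. Since $(2\sqrt n)^{1/L}\le2$, \eqref{eq:gauss} shows that a suitable $C_1\ge1$ gives
\begin{equation}\label{eq:b}
\E(b/b_0)^L\le e^{-L}.
\end{equation}
Now $\|\bPi Y'\|\le\|\bPi Y\|+b\le\sqrt\Lambda+b$, and $\E b^2\le b_0^2\le\Lambda$. The same argument applies with $W_i$ in place of $W'$. Therefore
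\begin{equation}\label{eq:bulk}
\E\|\bPi W'\bPi\|\le4\Lambda,\qquad\E\|\bPi W_t\bPi\|\le4\Lambda .
\end{equation}

\emph{The channel $\Phi$ changes the conditional states only slightly.}
Let $r$ be the rank of $\Pi$ and let $s=\tr\Pi W_0$. Then $r\le s/\Lambda$, and the $r$ largest singular values of $Y$ sum to at most $s/\sqrt\Lambda$. With $B=Y'-Y$ we have $W'-W_0=YB^\dagger+BY^\dagger+BB^\dagger$. Both $\Pi YB^\dagger$ and $\Pi BY^\dagger$ have rank at most $r$, and their singular values are at most $b$ times those of $Y$. Using $d\le b_0^2$, we get
\[
\norm{\Pi(W'-W_0-dI)}_1\le s\Big(\frac{2b}{\sqrt\Lambda}+\frac{b^2+d}\Lambda\Big)\le3\theta s\max\{1,(b/b_0)^2\}.
\]
Let $V$ be the expectation of the left side. Since $L\ge4$, Cauchy--Schwarz, Proposition~\ref{prop:wishart}(i) and \eqref{eq:b} give
\[
\E\big[s\,(b/b_0)^2\,\mathbb I\{b>b_0\}\big]\le(n+d^2+1)e^{-L/2}\le1 .
\]
So $V\le3\theta(\E s+1)$. On the other hand, \eqref{eq:ghost} gives $\E\tr\Pi(W'-dI)\le n$, whence $\E s\le n+V$. Together these imply $V\le10\theta n$.

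For Hermitian $X$ we have $X-\Phi(X)=\Pi X+\bPi X\Pi-\tr(\Pi X)\tau$, which has trace norm at most $3\norm{\Pi X}_1$. Also $\Phi(W_0)=W_0$. By \eqref{eq:ghost} and convexity, every record $w$ that contains $W_0$ therefore satisfies
\begin{equation}\label{eq:close}
\E\norm{\sigma_w-\Phi(\sigma_w)}_1\le3V/n\le30\theta .
\end{equation}

\emph{The real run behaves like a run on iid copies.}
Condition on $t$ and on $w=w_{t-1}$, which fixes $\Phi$. Let $M$ be the effect, in the measurement $\A$, of the event
\[
\mathcal E=\{\ell(p,\sigma_w)>\varepsilon+3\eta/4\}.
\]
Let $\widetilde M$ and $\Dm$ be as in Proposition~\ref{prop:bessel}. It is important that they depend on neither $W:=W_t$ nor $W'$. Put $\sigma=\sigma_{w,W}$. Let $\rho_W$ and $\rho_{W,W'}$ be the states of the $k$ fresh registers of round $t$, conditioned on $(w,W)$ and on $(w,W,W')$. For $u\in[0,1]$ define
\[
\Theta_u(X)=u\,\Phi(X)+(1-u)\tr(X)\,\Phi(\sigma),\qquad\varphi(u)=\tr\big(\widetilde M\,\Theta_u^{\otimes k}(\rho_W)\big).
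\]
Then $\varphi(1)$ is the conditional probability of $\mathcal E$ in the real run, and $\varphi(0)$ is its probability when $\A$ receives $k$ iid copies of $\Nc(\Phi(\sigma))$.

Let $R_j=\rho_W-(\tr_j\rho_W)\otimes\sigma_j$. The derivative $\varphi'(u)$ is a sum of $k$ terms. The $j$th term is obtained by applying $\Phi$ to register $j$ of $R_j$, applying $\Theta_u$ to the other registers, and taking the trace against $\widetilde M$. Since $\tr_jR_j=0$, we may replace $\Phi$ on register $j$ by
\[
\Phi_0(X)=\Phi(X)-\tr(X)\tau=\bPi X\bPi-\tr(\bPi X\bPi)\,\tau ,
\]
whose values are traceless. By Proposition~\ref{prop:wishart}(i), applied to the ghost block given $(w,W)$,
\begin{align*}
R_j&=\tfrac1n\,\E\big[\tr_j(\rho_{W,W'}-\rho_W)\otimes(W'-dI)_j\,\big|\,w,W\big]\\
&=\tfrac1n\,\E\big[\tr_j(\rho_{W,W'}-\rho_W)\otimes(W'-W)_j\,\big|\,w,W\big].
\end{align*}
The second equality holds because $\rho_{W,W'}-\rho_W$ has conditional mean zero. Summing over $j$ and using \eqref{eq:D},
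\[
\varphi'(u)=\tfrac1n\,\E\Big[\tr\Big(\Dm\big(\Phi_0(W'-W)\big)\,\Theta_u^{\otimes k}(\rho_{W,W'}-\rho_W)\Big)\,\Big|\,w,W\Big].
\]
As $\Theta_u$ is a channel, it follows that
\begin{equation}\label{eq:hybrid}
|\varphi(1)-\varphi(0)|\le\tfrac2n\,\E\big[\,\|\Dm(\Phi_0(W'-W))\|\,\big|\,w,W\big].
\end{equation}

To bound the right side, consider the ratio
\[
\Gamma(W,W')=\frac{\|\Dm(\Phi_0(W'-W))\|}{\|\bPi(W+W')\bPi\|^{1/2}},
\]
with $0/0=0$, and apply Proposition~\ref{prop:wishart}(ii) given $(t,w)$. In the Gaussian model,
\[
W'-W=ZG^\dagger+GZ^\dagger,\qquad W+W'=ZZ^\dagger+GG^\dagger .
\]
So the denominator of $\Gamma$ is at least $\|\bPi Z\|$. Fix $Z$. The matrix $X=\bPi(ZG^\dagger+GZ^\dagger)\bPi$ is a real-linear function of $G$ with $\norm X_2\le2\|\bPi Z\|\norm G_2$. It is therefore a centred Gaussian vector in the space of Hermitian matrices, with covariance at most $2\|\bPi Z\|^2$ times the identity. Write
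\[
\Dm(\Phi_0(W'-W))=\Dm\big(X-\tr(X)I/d\big)+\tr(X)\,\Dm(I/d-\tau).
\]
Expand $X-\tr(X)I/d$ in an eigenbasis of its covariance. By Proposition~\ref{prop:bessel}, and by \eqref{eq:gauss} with $m=d^k$, the $L$th root of the $L$th moment of the norm of the first term is at most $C\|\bPi Z\|\sqrt{(k\log d+L)\,kd/\nu}$. In the second term, $\tr X$ is Gaussian with variance at most $2d\|\bPi Z\|^2$. Moreover $\norm{\Dm(I/d-\tau)}\le k$, since each summand in \eqref{eq:D} is then a difference of two effects. Using $\log d\le L$ and $(2\sqrt n)^{1/L}\le2$, we conclude that the true outcomes satisfy
\[
\big(\E(\Gamma^L\,|\,t,w)\big)^{1/L}\le Ck\sqrt{dL/\nu}.
\]
Now remove all conditioning. By \eqref{eq:hybrid}, Cauchy--Schwarz and \eqref{eq:bulk},
\begin{equation}\label{eq:fool}
\E|\varphi(1)-\varphi(0)|\le\frac{Ck}n\sqrt{\frac{dL\Lambda}\nu}\le\frac{C\,kdL}{\gamma\eta^{3/2}\,n}\le\frac\gamma3 .
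\end{equation}
The second inequality uses $d+L\le dL$. The third holds for large $C_2$, because $L\le C\log(C_2)\log(kd/(\gamma\eta))$.

\emph{Conclusion.}
The channel $\Nc$ moves any state by at most $2\nu=\eta/4$ in trace norm. If $\norm{\sigma-\sigma_w}_1\le\eta/4$ and $\norm{\sigma-\Phi(\sigma)}_1\le\eta/4$, then $\Nc(\Phi(\sigma))$ is within $3\eta/4$ of $\sigma_w$, and the iid guarantee of $\A$ gives $\varphi(0)\le\delta$. By \eqref{eq:entropy}, \eqref{eq:close} and \eqref{eq:fool},
\[
\Pr(\mathcal E)=\E\varphi(1)\le\delta+\frac{32\log d}{T\eta^2}+\frac{120\theta}\eta+\frac\gamma3 .
\]
Outside $\mathcal E$ we have $\ell(p_t,\sigma_{w_t})\le\varepsilon+\eta$, unless $\norm{\sigma_{w_t}-\sigma_w}_1>\eta/4$. By \eqref{eq:entropy}, the latter has probability at most $32\log d/(T\eta^2)$. With the choices \eqref{eq:params}, the total failure probability is at most $\delta+\gamma$.
\end{proof}

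\section{\sc Outlook}
We have determined how the cost of dropping the iid assumption depends on the dimension. For a sufficiently large constant $k$, and fixed accuracy and confidence, the worst-case number of registers is $\Theta(\log d)$ for adaptive single-copy algorithms and $\widetilde\Theta(d)$ for unrestricted ones. With a quantum memory of dimension $q\le d$, it lies between $\Omega(q+\log d)$ and $O(q\log d)$. The efficient transfer of \cite{FKMO24} therefore extends to the class of algorithms with memory $q$ exactly when $q$ is polylogarithmic in $d$.

The dependence on $k$ is not settled by our results. For single-copy algorithms with $k\le\sqrt d$, the cost lies between $\Omega(k\log d)$ and $O(k^2\log d)$. For unrestricted algorithms with $k\le d$, it lies between $\Omega(\sqrt k\,d)$ and $\widetilde O(kd)$. We have not optimized the powers of $1/\eta$ and $1/\gamma$ in Theorem~\ref{thm:gen}, which are larger than those in \cite{FKMO24}. Finally, Algorithm~\ref{alg:gen} measures $\widetilde O(kd)$ registers jointly. We do not know whether the same bound can be achieved by a learner that holds only $k$ registers at a time.

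\begin{thebibliography}{99}\small
\bibitem{BH13} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. \emph{STOC}, 2013. arXiv:1210.6367.
\bibitem{CL14} E.~A. Carlen and E.~H. Lieb. Remainder terms for some quantum entropy inequalities. \emph{J. Math. Phys.}, 55, 2014.
\bibitem{CCHL21} S.~Chen, J.~Cotler, H.-Y. Huang and J.~Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.
\bibitem{CHLLS23} S.~Chen, B.~Huang, J.~Li, A.~Liu and M.~Sellke. When does adaptivity help for quantum state learning? \emph{FOCS}, 2023. arXiv:2206.05265.
\bibitem{C11} G.~Chiribella. On quantum estimation, quantum cloning and finite quantum de Finetti theorems. \emph{TQC}, 2010.
\bibitem{CKMR07} M.~Christandl, R.~K\"onig, G.~Mitchison and R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Comm. Math. Phys.}, 273, 2007.
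\bibitem{FKMO24} O.~Fawzi, R.~Kueng, D.~Markham and A.~Oufkir. Learning properties of quantum states without the IID assumption. \emph{Nature Communications}, 15, 2024. Section and equation numbers refer to arXiv:2401.16922.
\bibitem{HHJWY17} J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{HKP20} H.-Y. Huang, R.~Kueng and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.
\bibitem{JWX26} F.~G. Jeronimo, P.~Wu and H.~Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590, 2026.
\bibitem{LS15} K.~Li and G.~Smith. Quantum de Finetti theorem under fully-one-way adaptive measurements. \emph{Phys. Rev. Lett.}, 114, 2015. arXiv:1408.6829.
\bibitem{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
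\bibitem{PSTW25} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
\bibitem{LOCC26} A quantum de Finetti theorem for full LOCC. arXiv:2612.22902, 2026.
\bibitem{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{TWZ25} E.~Tang, J.~Wright and M.~Zhandry. Conjugate queries can help. Preprint, 2025.
\bibitem{T12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{VC71} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.
\bibitem{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{W18} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
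\bibitem{Z26} L.~Zambrano. Classical shadows for non-iid quantum sources. arXiv:2603.05137, 2026.
\end{thebibliography}

\end{document}
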